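# What Is Delayed Knowledge of the Direct Link Worth under Spatial Correlation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the two links leaving a transmitter are correlated, the state of the direct link is a noisy report on the interfering link. We study the two-user erasure interference channel in which each transmitter learns only its direct link, with unit delay, and the receivers know all channel states. Each link is on with probability $p\in(0,1)$, and the links leaving a transmitter have correlation coefficient $\rho$. We show that this feedback enlarges the capacity region for every $\rho<1$, which at $\rho=0$ disproves a published theorem. It is as good as delayed knowledge of all links if and only if the two outgoing links are identical or are never on together. We determine the entire capacity region in two explicit regimes. They include all $\rho\le 1/2$ when $p\le 3/7$ or $p\ge 4/5$, and independent links when $p\le 0.48$ or $p\ge 2/3$. At $p=1/2$ we find the sum capacity to within $0.002$ for every $\rho$. The converse rests on an extremal entropy inequality for transmitters that cannot observe their own interference.

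## I. Introduction

Outdated channel state information at the transmitters (delayed CSIT) helps because it tells a transmitter what an unintended receiver has overheard. This principle was developed for broadcast channels [5], [6] and then for the erasure interference channel (IC) [3]. Vahid and Calderbank [1] found the capacity region of the erasure IC when the two links leaving each transmitter are correlated, and later added correlation at the receivers [2]. In the protocol of [1], each transmitter follows both of its outgoing links.

These two links are not equally easy to follow. The direct link can be reported by the transmitter's own receiver, while the cross link is measured by the other pair. The model of [1] suggests a way around this, since under correlation one link says something about the other. How much of the gain survives if only the direct link is reported?

The closest earlier work is [4], which treats independent links. Its Theorem 1 states that delayed knowledge of the direct link gives no gain over no CSIT. We show that this is incorrect, and we find the correct region for a wide range of parameters.

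Take $p=1/2$ as an example. At $\rho=-1$ the direct link determines the cross link, so nothing is lost. At $\rho=0$ it says nothing about the cross link, yet the sum capacity lies between $13/15\approx0.867$ and $46/53\approx0.868$. It is $0.75$ without CSIT and $0.9$ with delayed knowledge of all links. The gain arises because a transmitter can avoid resending the bits that reached its own receiver, and some of those bits missed the other receiver.

Our converse studies the uncertainty that remains about a message after its codeword is sampled at one rate when the direct link is off and at another rate when it is on. This uncertainty is convex in each rate, by a standard property of submodular functions [8]. Combining convexity with the causality argument of [1, Lemma 1] gives a new extremal inequality. A further inequality ties the two users together. It uses a coupling of channel states, a device familiar from converses without CSIT [9], [10].

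Our protocol sends some bits uncoded, at most twice each, on top of a codeword that both receivers decode. It uses rate splitting [11] and block-Markov coding with backward decoding, as in [12]. Adding a repeated bit to a coded stream was used in [7] for the erasure broadcast channel with feedback from one receiver.

## II. Problem Formulation

We use the channel of [1]. With $\bar i=3-i$ and arithmetic in $\mathbb F_2$, receiver $\mathsf{Rx}_i$ observes

$$Y_i[t]=G_{ii}[t]X_i[t]\oplus G_{\bar i i}[t]X_{\bar i}[t],\qquad i=1,2. \tag{1}$$

Each gain is Bernoulli$(p)$, with $0<p<1$ and $q=1-p$. The pairs $(G_{ii}[t],G_{i\bar i}[t])$ are independent over $i$ and $t$. Each pair equals $(k,\ell)$ with probability $p_{k\ell}$, where

$$p_{10}=p_{01}=pq(1-\rho),\qquad p_{11}=p-p_{10},\qquad p_{00}=q-p_{10}. \tag{2}$$

We consider only those $\rho$ for which these numbers are nonnegative.

The messages $W_i\in\{1,\dots,2^{nR_i}\}$ are uniform, independent of each other, and independent of the state sequence $G^n$. As in [1] and [4], $\mathsf{Rx}_i$ decodes $W_i$ from $(Y_i^n,G^n)$. Transmitter $\mathsf{Tx}_i$ knows only the past of its direct link:

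$$X_i[t]=f_{i,t}\big(W_i,G_{ii}^{t-1}\big).$$

We call a transmission *acknowledged* if $G_{ii}[t]=1$, whether or not it met interference. The capacity region $\mathcal C_{\rm d}(p,\rho)$ is the closure of the set of rate pairs achievable with vanishing average error probability.

There are two benchmarks. Without CSIT, the capacity region $\mathcal C_0(p)$ is given by $0\le R_i\le p$ and $R_1+R_2\le1-q^2$ [3]. With delayed knowledge of all links, it is [1, Theorem 1], [2]

$$\mathcal C(p,\rho)=\big\{0\le R_i\le p,\ \ R_i+\beta R_{\bar i}\le\beta(1-q^2),\ i=1,2\big\},\qquad \beta=1+q(1-\rho). \tag{3}$$

Clearly $\mathcal C_0\subseteq\mathcal C_{\rm d}\subseteq\mathcal C$. All three coincide at $\rho=1$, so **we assume $\rho<1$ from now on.**

The probabilities that the cross link is on, given that the direct link is off or on, are respectively

$$a=\frac{p_{10}}{q}\in(0,1],\qquad b=\frac{p_{11}}{p}\in[0,1). \tag{4}$$

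We also use the constants

$$\begin{aligned} w&=p(1-qb)=p_{10}+pp_{11}=p^2+qp_{10}=1-q(1+p_{11}),\\ \gamma&=p_{10}+2pp_{11}=2w-p_{10}=2p^2+(1-2p)p_{10}.\end{aligned} \tag{5}$$

## III. Statement of the Main Results

Our bounds involve auxiliary numbers $\Delta,S_1,S_2\ge0$. Each condition below is imposed for $i=1,2$. The inner and outer bounds share the conditions

$$R_1+R_2\le 1-q^2+p_{10}\Delta, \tag{6a}$$

$$\Delta\le R_i+(1-a)S_i, \tag{6b}$$

$$R_{\bar i}+pp_{11}\Delta+paw\,S_i\le p. \tag{6c}$$

**Theorem 1.** *If $(R_1,R_2)\in\mathcal C_{\rm d}(p,\rho)$, then (6) holds for some $\Delta,S_1,S_2\ge0$. When $p_{10}\le pp_{11}$, these numbers can be chosen to satisfy also*

$$2\Delta+aS_i\le1. \tag{7}$$

*Conversely, a nonnegative rate pair lies in $\mathcal C_{\rm d}(p,\rho)$ if some $\Delta,S_1,S_2\ge0$ satisfy (6) and*

$$S_i\le qR_i,\qquad 2\Delta+a(S_1+S_2)\le1. \tag{8}$$

In the protocol, $p_{10}\Delta$ is the rate of each user's bits that never reach the unintended receiver, and $S_i$ is the fraction of time that $\mathsf{Tx}_i$ spends on second attempts.

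Solving (6) with equality throughout, for $R_1=R_2=R^*$ and $S_1=S_2=S^*$, gives

$$S^*=\frac{pq^2p_{11}}{(1-a)\gamma+paw(2-p_{10})},\qquad R^*=\frac{1-q^2+(1-a)p_{10}S^*}{2-p_{10}}. \tag{9}$$

Define the points

$$P_0=(p,\,pq),\qquad P_1=\Big(\frac{p(1+qp_{11})}{1+p_{11}},\ \frac{p}{1+p_{11}}\Big),\qquad P_2=(R^*,R^*).$$

**Theorem 2.**

*(a) (Sparse links.) Suppose that $S^*\le qR^*$ and $R^*+S^*\le1/2$. Then $\mathcal C_{\rm d}(p,\rho)$ is the convex hull of $(0,0)$, $(p,0)$, $P_0$, $P_1$, $P_2$ and their reflections in the diagonal. The hypothesis holds if $p\le3/7$ and $\rho\le1/2$, and also if $p\le0.48$ and $\rho=0$.*

*(b) (Dense links.) Suppose that $2q^2\le p_{10}\le pp_{11}$. Then $\mathcal C_{\rm d}(p,\rho)$ is the set of nonnegative pairs satisfying (6) and (7) for some $\Delta,S_1,S_2\ge0$, and the sum capacity is*

$$1-q^2+\tfrac12\,pq(1-\rho).$$

*The hypothesis holds if $p\ge4/5$ and $\rho\le1/2$, and also if $p\ge2/3$ and $\rho=0$.*

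The comparison with the two benchmarks needs neither hypothesis.

**Corollary 1.** *For all $0<p<1$ and $\rho<1$, the segment $P_0P_1$ lies on the boundary of $\mathcal C_{\rm d}(p,\rho)$, and $\mathcal C_{\rm d}(p,\rho)$ is strictly larger than $\mathcal C_0(p)$. Moreover, $\mathcal C_{\rm d}(p,\rho)=\mathcal C(p,\rho)$ if and only if $p_{11}=0$.*

**Corollary 2.** *For $p=1/2$ and every $\rho<1$, the sum capacity lies in $[2R^*-0.002,\ 2R^*]$.*

The following table compares the sum capacities at $p=1/2$.

| $\rho$ | No CSIT | Direct link only | All links |
|---|---|---|---|
| $1/2$ | 0.75 | 0.8095 to 0.8105 | 0.8333 |
| $0$ | 0.75 | 0.8666 to 0.8680 | 0.9 |
| $-1/2$ | 0.75 | 0.9272 to 0.9277 | 0.9545 |
| $-1$ | 0.75 | 1 | 1 |

**Remark.** At $\rho=0$ our model is View V.1 of [4], and Views V.3 and V.4 give the transmitters more information. Corollary 1 therefore contradicts all three cases of [4, Theorem 1]. The proof there passes to a channel with $G_{ii}=G_{i\bar i}$, on the ground that the distribution seen by each receiver is unchanged. However, each receiver sees all of $G^n$, whose distribution does change. In particular, the interference entropy at $\mathsf{Rx}_1$ depends on the joint law of $G_{21}$, which samples $X_2$, and $G_{22}$, which steers it. We make no claim about receivers that know only their incoming links.

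## IV. Converse Proof of Theorem 1

Fix a sequence of codes achieving $(R_1,R_2)$. By Fano's inequality, $H(W_i|Y_i^n,G^n)\le n\epsilon_n$ with $\epsilon_n\to0$. For a set $\mathcal A$ of times, write $X_i[\mathcal A]=(X_i[t])_{t\in\mathcal A}$. Let $\Omega$ consist of $G^n$ and auxiliary randomness, jointly independent of the messages.

Call a set $\mathcal A$ determined by $\Omega$ an *$(x,y)$-sample for user $i$* if, given $G_{ii}^n$, it contains each time $t$ independently, with probability $x$ when $G_{ii}[t]=0$ and probability $y$ when $G_{ii}[t]=1$. For such a set, define

$$E_i^{(n)}(x,y)=\tfrac1nH\big(W_i\,\big|\,X_i[\mathcal A],\Omega\big)=R_i-\tfrac1nH\big(X_i[\mathcal A]\,\big|\,\Omega\big). \tag{10}$$

Because $X_i^n$ is a function of $(W_i,G_{ii}^n)$, this quantity does not depend on how $\mathcal A$ is coupled to the other three links. This is where the restriction on the feedback enters.

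Adding one time to $\mathcal A$ changes the entropy by at most one bit, so the bounded functions $E_i^{(n)}$ are 1-Lipschitz in each variable. We pass to a subsequence along which they converge uniformly on $[0,1]^2$, and call the limits $E_1$ and $E_2$.

**Lemma 1.** *The function $E_i$ is nonnegative, and is nonincreasing and convex in each variable separately. Moreover,*

$$E_i(x,1)=0,\qquad E_i(1,y)\le p(1-y)R_i.$$

*Proof.* Write $D_t=G_{ii}[t]$. For fixed $d$, the set function $\mathcal A\mapsto nR_i-H(X_i[\mathcal A]\mid D^n=d)$ is nonnegative, nonincreasing and supermodular. If time $t$ is included independently with probability $s_t$, its expectation is a multilinear polynomial in $s_1,\dots,s_n$ with nonpositive first derivatives and nonnegative second derivatives. Set $s_t=x$ where $d_t=0$ and $s_t=y$ where $d_t=1$, and average over $d$. This proves the first assertion.

Let $\mathcal A=\{t:D_t=1\}$. Since $Y_i^n$ is a function of $(X_i[\mathcal A],W_{\bar i},G^n)$,

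$$nE_i^{(n)}(0,1)=H(W_i\mid X_i[\mathcal A],W_{\bar i},G^n)\le n\epsilon_n.$$

Hence $E_i(x,1)=0$ for all $x$, and $H(X_i^n|D^n)\ge n(R_i-\epsilon_n)$.

Next, $X_i^t$ depends only on $(W_i,D^{t-1})$, which is independent of $D_t,\dots,D_n$. Therefore

$$\begin{aligned}H(X_i[\mathcal A^c]\mid D^n)&\ge\sum_tH\big((1-D_t)X_i[t]\ \big|\ X_i^{t-1},D^n\big)\\&=q\sum_tH\big(X_i[t]\ \big|\ X_i^{t-1},D^n\big)\ \ge\ qn(R_i-\epsilon_n).\end{aligned}$$

Thus $E_i(1,0)\le pR_i$. Convexity in $y$ and $E_i(1,1)=0$ complete the proof. ∎

The next lemma is the extremal inequality. Put $\Delta_i=E_i(a,b)/p_{10}$.

**Lemma 2.** *There is an $S_i\ge0$ such that $\Delta_i\le R_i+(1-a)S_i$ and*

$$E_i(x,y)\ge p(1-y)\big[\Delta_i+(a-x)S_i\big]\qquad(0\le x\le a,\ 0\le y\le b). \tag{11}$$

*Proof.* First let $y=b$, and note that $p(1-b)=p_{10}$. If $\Delta_i\le R_i$, take $S_i=0$ and use monotonicity in $x$.

Otherwise, Lemma 1 gives $E_i(1,b)\le p_{10}R_i<E_i(a,b)$, so $a<1$. Take $S_i=(\Delta_i-R_i)/(1-a)$. The chord of $E_i(\cdot,b)$ over $[a,1]$ has slope at most $-p_{10}S_i$. By convexity, so does the chord over $[x,a]$. This is (11) for $y=b$.

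For $y\le b$, convexity in $y$ and $E_i(x,1)=0$ give $E_i(x,y)\ge\frac{1-y}{1-b}E_i(x,b)$. ∎

**Lemma 3.** *For $i=1,2$,*

$$R_1+R_2\le1-q^2+E_i(a,b), \tag{12}$$

$$R_{\bar i}+E_i(qa,qb)-E_i(a,b)\le p. \tag{13}$$

*If $p_{10}\le pp_{11}$, then also*

$$E_{\bar i}(0,b)+E_i(a,b)\le p_{10}. \tag{14}$$

*Proof.* By symmetry, take $i=2$. Let

$$\mathcal Z=\{t:G_{21}[t]=1\},\qquad \mathcal U=\{t\in\mathcal Z:G_{11}[t]=0\}.$$

For user 2, $\mathcal Z$ is an $(a,b)$-sample and $\mathcal U$ is a $(qa,qb)$-sample. Fano's inequality gives

$$n(R_1-\epsilon_n)\le I(W_1;Y_1^n\mid\Omega)=H(Y_1^n\mid\Omega)-H(X_2[\mathcal Z]\mid\Omega).$$

By (10), the bound $H(Y_1^n|\Omega)\le n(1-q^2)$ yields (12). Separating the times with $G_{11}[t]=1$ from the others gives $H(Y_1^n|\Omega)\le np+H(X_2[\mathcal U]\,|\,\Omega)$, which yields (13).

Now suppose that $p_{10}\le pp_{11}$. Form a set $\mathcal K$ by choosing each time with $G_{11}[t]=G_{21}[t]=G_{22}[t]=1$ independently with probability $p_{10}/(pp_{11})$. Then $\Pr(t\in\mathcal K)=p_{10}$, and $\Pr(t\in\mathcal K\mid G_{jj}[t]=1)=1-b$ for $j=1,2$. It follows that

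- $\mathcal J=\{t:G_{11}[t]=1\}\setminus\mathcal K$ is a $(0,b)$-sample for user 1;
- $\mathcal Z\setminus\mathcal K$ is an $(a,2b-1)$-sample for user 2.

Let $V=(X_1[\mathcal J],X_2[\mathcal Z\setminus\mathcal K],\Omega)$. This determines $Y_1[t]$ for every $t\notin\mathcal K$. By the independence of the messages and Fano's inequality,

$$\begin{aligned}nE_1^{(n)}(0,b)-n\epsilon_n&=H(W_1|V)-n\epsilon_n\\&\le H(Y_1[\mathcal K]\mid V)-H(Y_1[\mathcal K]\mid W_1,V)\\&\le np_{10}-H\big(X_2[\mathcal K]\ \big|\ X_2[\mathcal Z\setminus\mathcal K],\Omega\big)\\&=np_{10}-n\big[E_2^{(n)}(a,2b-1)-E_2^{(n)}(a,b)\big].\end{aligned}$$

The number $b$ is the midpoint of $2b-1$ and $1$. Lemma 1 therefore gives $E_2(a,2b-1)\ge2E_2(a,b)$, and (14) follows. ∎

To finish, take $S_i$ from Lemma 2 and let $\Delta=\min(\Delta_1,\Delta_2)$. Then (6a) follows from (12), and (6b) follows from Lemma 2. By (11),

$$E_i(qa,qb)-E_i(a,b)\ge w(\Delta_i+paS_i)-p_{10}\Delta_i=pp_{11}\Delta_i+paw\,S_i,$$

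so (13) gives (6c). Finally, (11) gives $E_i(0,b)\ge p_{10}(\Delta_i+aS_i)$, so (14) gives (7). These conditions define a closed polygon of rate pairs, so they hold on all of $\mathcal C_{\rm d}(p,\rho)$. ∎

## V. Achievability Proof of Theorem 1

Assume (6) and (8). Lower each $S_i$ to the least nonnegative value allowed by (6b), which preserves all the conditions. Put $T_i=\min(\Delta,R_i)$ and $N_i=T_i+S_i$. Since $S_i>0$ forces $T_i=R_i$, we have

$$\Delta=T_i+(1-a)S_i,\qquad S_i\le qT_i,\qquad N_i=\Delta+aS_i,\qquad N_1+N_2\le1. \tag{15}$$

Fix $\varepsilon>0$ and an integer $B$. We use $B$ blocks of $(1+\varepsilon)n$ time slots, and $\mathsf{Tx}_i$ has $nR_i$ new message bits in each block. We ignore integer rounding. In each block, reserve for $\mathsf{Tx}_i$ a first window of $nT_i$ slots, followed by a second window of $nS_i$ slots. By (15), the four windows can be made disjoint.

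**Uncoded layer.** In its first window, $\mathsf{Tx}_i$ sends $nT_i$ of its new bits, one per slot. In its second window, it repeats the first $nS_i$ of these that were not acknowledged, or all of them if there are fewer. Let $U_i[t]$ be the bit sent at time $t$, with $U_i[t]=0$ at all other times.

A new bit is *private* if one of its transmissions was acknowledged. All other new bits are *common*, including those that were never placed in a window. Pad the common bits of block $\ell$ with zeros to form a vector $c_{i,\ell}$ of length

$$k_i=n(R_i-pN_i)+n^{2/3}.$$

Since $S_i\le qT_i$, Hoeffding's inequality shows that the common bits fit with probability tending to one. Both receivers know $G^n$, so they know which bits are private and where each bit was sent.

**Coded layer.** At every time $t$ of block $\ell$, the channel input is

$$X_i[t]=U_i[t]\oplus\langle v_{i,t},\,c_{i,\ell-1}\rangle,$$

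where $c_{i,0}=0$. The vectors $v_{i,t}\in\mathbb F_2^{k_i}$ are independent, uniform, and drawn in advance as part of the code. This encoder uses only $W_i$ and $G_{ii}^{t-1}$.

**Termination.** After block $B$, the transmitters take turns sending $c_{1,B}$ and $c_{2,B}$ to both receivers with erasure codes of rate $p/2$. This takes at most $5n$ slots for large $n$.

**Decoding.** The receivers work backwards from block $B$. We describe $\mathsf{Rx}_1$; the other receiver is symmetric. Suppose it knows $c_{1,\ell}$ and $c_{2,\ell}$. It subtracts the common bits from the uncoded layers of block $\ell$. Each slot in which at least one incoming link is on then gives a linear equation in $c_{1,\ell-1}$, $c_{2,\ell-1}$ and at most one private bit, because the windows are disjoint.

The receiver eliminates the private bits as follows.

1. Each private bit of user 1 occurs in exactly one equation. Set that equation aside.
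2. If a private bit of user 2 occurs in exactly one equation, discard that equation.
3. If a private bit of user 2 occurs in two equations, replace them by their sum.

Say that a remaining equation *involves* user $j$ if $G_{j1}[t]=1$ in at least one of its slots. Let $m$ be the number of remaining equations, and let $m_j$ be the number that involve user $j$. By the law of large numbers, the counts below hold up to $o(n)$ with probability tending to one.

User 2 has $npT_2$ private bits that were sent once and $npS_2$ that were sent twice. The number that never reach $\mathsf{Rx}_1$ is

$$np(1-b)\big[T_2+(1-a)S_2\big]=np_{10}\Delta.$$

The number that never reach $\mathsf{Rx}_1$ in a slot with $G_{11}[t]=0$ is

$$np(1-qb)\big[T_2+(1-qa)S_2\big]=nw(\Delta+paS_2).$$

Each private bit of user 2 that reaches $\mathsf{Rx}_1$ lowers $m$ and $m_2$ by one. It lowers $m_1$ by one if $G_{11}[t]=1$ at all of its appearances, and otherwise leaves $m_1$ unchanged. The total loss to $m_1$ from these bits is thus the difference of the last two counts. Step 1 removes $npN_1$ equations. All of them involve user 1, and a fraction $p$ involve user 2. Hence

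$$\begin{aligned}m/n&=(1+\varepsilon)(1-q^2)-pN_1-pN_2+p_{10}\Delta,\\ m_1/n&=(1+\varepsilon)p-pN_1-pp_{11}\Delta-paw\,S_2,\\ m_2/n&=(1+\varepsilon)p-p^2N_1-pN_2+p_{10}\Delta.\end{aligned}$$

Each of $m-k_1-k_2$, $m_1-k_1$ and $m_2-k_2$ is at least $\varepsilon pn-o(n)$. For the first this is (6a), and for the second it is (6c) with $i=2$. For the third, (6c) with $i=1$ gives, together with (5) and (15),

$$p-R_2+p_{10}\Delta\ \ge\ w(\Delta+paS_1)=w(N_1-p_{10}S_1)=p^2N_1+p_{10}(qN_1-wS_1)\ \ge\ p^2N_1.$$

The last step uses $S_1\le qN_1$ and $w\le1$.

The remaining equations use disjoint sets of slots. Given the states, their coefficient vectors are therefore independent, uniform for each user involved, and zero for a user not involved. By the union bound, the homogeneous system has a nonzero solution with probability at most

$$2^{k_1-m_1}+2^{k_2-m_2}+2^{k_1+k_2-m}\longrightarrow0.$$

Thus $\mathsf{Rx}_1$ recovers $c_{1,\ell-1}$ and $c_{2,\ell-1}$. It then reads its private bits from the equations set aside in step 1 and moves to block $\ell-1$.

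For fixed $B$, the error probability averaged over the vectors $v_{i,t}$ tends to zero, so it does for some deterministic choice of them. The rates are at least $BR_i/(B(1+\varepsilon)+5)$. Letting $B\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

## VI. Proofs of Theorem 2 and the Corollaries

Let $\delta=(R_1+R_2-1+q^2)/p_{10}$, an affine function of the rates. By (6a), $\delta\le\Delta$. Conditions (6b) and (6c) with $i=2$ then show that every point of $\mathcal C_{\rm d}$ satisfies $R_1\le p$ and

$$R_1+pp_{11}\delta-p\le0, \tag{16}$$

$$(1-a)(R_1+pp_{11}\delta-p)+paw\,(\delta-R_2)\le0. \tag{17}$$

All three inequalities are strict at the origin.

The points $(0,0)$, $(p,0)$ and $P_0$ satisfy (6) and (8) with $\Delta=S_i=0$. The point $P_1$ satisfies them with $S_i=0$ and $\Delta=\delta=p/(1+p_{11})$. Here $2\Delta\le1$ because $1-2p+p_{11}=p_{00}\ge0$. These four points therefore always lie in $\mathcal C_{\rm d}$. Inequality (16) is tight at $P_0$ and $P_1$, and (17) is tight at $P_1$ and $P_2$.

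### A. Sparse links

At $P_2$, take $S_i=S^*$ and $\Delta=R^*+(1-a)S^*$. Then (8) is exactly the hypothesis of Theorem 2(a). The inner bound is convex, so it contains the stated convex hull.

Every ray from the origin with $R_1\ge R_2\ge0$ meets the polygonal path $(p,0),P_0,P_1,P_2$. Beyond the meeting point, it violates $R_1\le p$, (16) or (17). By symmetry, $\mathcal C_{\rm d}$ equals the convex hull.

It remains to verify the stated parameter ranges. First let $p\le1/2$ and $\rho\le1/2$. We claim that

$$(1+q)(1-a)\gamma\ge2qp_{11}. \tag{18}$$

As functions of $\rho$, the quantities $1-a$, $\gamma$ and $p_{11}$ are affine, with $1-a$ increasing and $\gamma$ nonincreasing. The left side minus the right side is thus concave, and it suffices to check the endpoints. At the least feasible $\rho$ we have $p_{11}=0$. At $\rho=1/2$,

$$(1+q)(1-a)=\tfrac12(2-p)^2\ge2q,\qquad \gamma=\tfrac12p(1+p+2p^2)\ge\tfrac12p(1+p)=p_{11}.$$

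This proves (18). By (9), it follows that $S^*\le q(1-q^2)/2\le qR^*$.

Now put $N=R^*+S^*$. Equality in (6) gives $\gamma(N-aS^*)+2paw\,S^*=p^2$, which by (5) is equivalent to

$$p^2(1-2N)=p_{10}\big[(1-2p)N-(2w-a)S^*\big].$$

Suppose that $N>1/2$. Then

$$(1-2p)N<(2w-a)S^*. \tag{19}$$

We derive a contradiction in each of two cases.

*Case $p\le3/7$, $\rho\le1/2$.* Since $R^*\le p$, we have $N\le(1+q)p=1-q^2$. So $2q^2<1$, and $2w-a=2p^2+(2q^2-1)a\le2p^2$. Also $S^*\le qN/(1+q)$, so (19) gives $(1-2p)(1+q)<2p^2q$. On $(0,3/7]$ the left side decreases and the right side increases. At $p=3/7$ they equal $77/343$ and $72/343$, a contradiction.

*Case $0.4\le p\le0.48$, $\rho=0$.* Using $pq\le1/4$,

$$S^*=\frac{p^2q^2}{q(q+2p^2)+p^2(1-pq)(2-pq)}\le\frac{1/16}{1-2p+\frac{69}{16}p^2-2p^3}<0.083.$$

The last denominator is increasing on this interval and equals $0.762$ at $p=0.4$. Also, $2w-a=p(1-2pq)$ is increasing and is less than $0.2404$ at $p=0.48$. The right side of (19) is thus below $0.02$, while the left side exceeds $0.02$. This proves Theorem 2(a). ∎

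### B. Dense links

Assume $2q^2\le p_{10}\le pp_{11}$. Then $2q^2\le p^2$, so $p>1/2$. By Theorem 1, (6) and (7) form an outer bound. Take a pair satisfying them, with $R_1\ge R_2$. Lower $\Delta$, and then each $S_i$, to the least nonnegative values allowed by (6a) and (6b). We show that (8) holds.

If $\Delta=0$, then $S_1=S_2=0$ and we are done. Otherwise (6a) is an equality. Since $\Delta\le1/2$,

$$2R_1\ge1-q^2+2q^2\Delta\ge2\Delta.$$

Hence $S_1=0$, and (7) gives the second condition in (8).

It remains to show that $S_2\le qR_2$ when $S_2>0$, in which case $a<1$. Equality in (6a), together with (6c), gives $R_2\ge pq+w\Delta$. Therefore

$$(1-a)S_2=\Delta-R_2\le\tfrac12(1-w)-pq=\tfrac12qp_{00}=\tfrac12q^2(1-a).$$

So $S_2\le q^2/2\le pq^2\le qR_2$, and the inner and outer bounds coincide.

By (6a) and (7), the sum rate is at most $1-q^2+p_{10}/2$. To attain it, take $\Delta=1/2$, $S_i=0$ and $R_1=R_2=(1-q^2)/2+p_{10}/4$. Condition (6b) is $p_{10}\ge2q^2$. The left side of (6c) is $p-(2p-1)p_{10}/4\le p$.

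Finally, if $p\ge4/5$ and $\rho\le1/2$, then $2q^2\le pq/2\le p_{10}\le q\le p(p-q)\le pp_{11}$. If $p\ge2/3$ and $\rho=0$, the hypothesis reads $2q^2\le pq\le p^3$, which holds. This proves Theorem 2(b). ∎

### C. The corollaries

*Proof of Corollary 1.* The segment $P_0P_1$ is achievable and meets (16) with equality, so it lies on the boundary. At $P_1$ we have $\delta>0$, so $P_1\notin\mathcal C_0$.

If $p_{11}=0$, then $P_1=(p,p)$ and $\mathcal C_{\rm d}=\mathcal C=[0,p]^2$. If $p_{11}>0$, then (16) shows that $R_1=p$ forces $R_2\le pq$ in $\mathcal C_{\rm d}$. Since $\beta>1$, both weighted bounds in (3) are strict at $(p,pq)$. So $\mathcal C$ contains a point $(p,R_2)$ with $R_2>pq$. ∎

*Proof of Corollary 2.* Adding (17) to its reflection gives an affine inequality in $R_1+R_2$ that is strict at the origin and tight at $P_2$. Hence $R_1+R_2\le2R^*$.

For $p=1/2$, the symmetric pair with $S_1=S_2=S$ and equality in (6a) and (6b) has sum rate

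$$\sigma(S)=\frac{3+2a(1-a)S}{4-a}.$$

Along this family, the left side of (6c) increases with $S$ and equals $p$ at $S^*$. Set

$$S'=\frac{1-a}{8-2a^2}\ \le\ \frac{1-a}{8-4a+3a^2-a^3}=S^*.$$

The first denominator exceeds the second by $a(1-a)(4-a)$, and both are at least $6$. At $S=S'$ we have $R_i+S'=1/2$ and $S'\le1/6<3/16\le qR_i$. So (6) and (8) hold, and $\sigma(S')$ is achievable. The gap is

$$\sigma(S^*)-\sigma(S')\le\frac{2a^2(1-a)^3}{36}\le\frac{6}{3125}<0.002.\qquad∎$$

The table in Section III lists $\sigma(S')$ and $\sigma(S^*)$ for $a=(1-\rho)/2$, rounded outward.

## VII. Conclusion and Future Directions

When the receivers know all channel states, delayed knowledge of the direct link enlarges the capacity region unless the two outgoing links are identical. Apart from that case, it replaces full delayed CSIT exactly when the two links are never on together. In the two regimes of Theorem 2, two uncoded attempts per bit on top of a common codeword achieve the whole capacity region.

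Outside those regimes we have determined part of the boundary, and the full region remains open in general. Two obstacles remain. For small $p$ and strong positive correlation, the outer bound calls for more repetitions than two attempts can supply. For intermediate $p$, the windows that it calls for no longer fit disjointly into a block. Another direction is to let each transmitter overhear the other pair's acknowledgements, as in Views V.3 and V.7 of [4].
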